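# On the Sample Complexity of Initialization Shape: Beyond the Kernel and Rich Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying one layer of a homogeneous network by a constant and dividing the next by it changes the *shape* of the initialization but not the function. In diagonal networks, any change of shape can be reproduced by a change of scale. We show that nonlinear networks behave differently. We give a regression problem, with a single-neuron teacher and about $e^d$ input patches of size $d$, which a two-layer locally connected leaky ReLU network learns from $\mathrm{poly}(d)$ samples if its second layer starts much larger than its first. From a balanced initialization, gradient flow fails with as many as $e^{cd}$ samples, at every scale, every width and every stopping time. The separation follows from a phase diagram covering all scales and shapes. Besides the kernel and rich regimes, it contains a third regime that balanced networks cannot reach.

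## 1 Introduction

The initialization of a neural network helps decide which solution gradient descent finds. A large initialization gives a kernel method (Jacot et al., 2018; Chizat et al., 2019). A small one gives a "rich" regime, in which features are learned and a few neurons dominate (Woodworth et al., 2020).

Azulay et al. (2021) drew attention to a second hyperparameter, the relative size of the layers, and named it the initialization shape. They computed its exact effect on diagonal networks and on single neurons. They concluded that a balanced shape is the best way out of the kernel regime, and suggested that such analyses could lead to better initializations.

This leaves a basic question. Their regularizer for diagonal networks depends on scale and shape through a single number, so nothing is lost by using balanced networks and tuning only the scale. *Can shape achieve anything that scale cannot?* Their time-warping method does not answer this for networks with many nonlinear neurons, since each neuron needs its own warp.

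Other work shows that shape affects nonlinear training. Williams et al. (2019) relate it to the type of spline learned in one dimension. Luo et al. (2021) chart when the weights of a wide ReLU network move. Kunin et al. (2024) solve unbalanced linear models exactly, and report experiments in which a fast first layer speeds up feature learning and reduces sample complexity. Wang (2026) shows that rescaling can decide which neuron learns a feature, in a construction where the final predictor is unchanged. Lebeurrier et al. (2026) and Leroy et al. (2026) study the effect of rescaling on optimization and geometry. We know of no earlier proof that some shape has a better sample complexity than balanced initialization at every scale.

**Our Contributions:** We prove such a separation, and it is exponential. Both layers are trained together by plain gradient flow from random directions.

- We introduce two summaries of the initialization, its *gain* and its *inertia*. In wide linear networks, essentially only the gain matters (Section 3).
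- For one family of nonlinear problems, we show that high inertia prevents the neurons from turning toward the signal, and that low gain lets an irrelevant patch memorize the labels (Section 5).
- With high gain and low inertia, gradient flow converges to an interpolating network with small test error (Section 6).
- A balanced network cannot have both. On our problem its kernel and rich regimes overlap and cover all scales. We locate the shape at which they separate (Section 7).

The gap is polylogarithmic versus polynomial in the input dimension. This is the same type of gap as that between the rich and kernel regimes in sparse regression.

## 2 Preliminaries and Setup

**Network.** The input consists of patches $x_0,\dots,x_K$. Patch $k$ has its own set $I_k$ of $m$ neurons, and

$$f(x;\theta)=\sum_{k=0}^K\sum_{i\in I_k}a_i\,\sigma(w_i^\top x_k),\qquad \sigma(u)=\max(u,\rho u),$$

where $\rho\in(0,1)$ is fixed. This is a diagonal network in which each coordinate has been replaced by a small leaky ReLU network.

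**Initialization.** The width $m$ is any even number, and neurons come in pairs. The two neurons of a pair share an input weight, drawn uniformly and independently from the sphere of radius $B$. Their output weights are $A$ and $-A$, so $f=0$ initially. As in Azulay et al. (2021), the scale and shape are

$$\alpha=AB,\qquad s=\frac{A-B}{A+B}.$$

We describe the shape by the ratio $R=A/B=(1+s)/(1-s)$. Balanced means $R=1$. Changing $R$ at fixed $\alpha$ does not change the function computed by any neuron.

**Data.** Fix a unit vector $v\in\mathbb R^d$ and orthogonal $d\times d$ matrices $U_1,\dots,U_K$. Draw $z\sim\mathcal N(0,I_d)$ and, independently, $x_0\sim\mathcal N(0,I_K/K)$. Set

$$x_k=\kappa\,U_kz\quad(1\le k\le K),\qquad y=\sigma(v^\top z),\qquad \kappa=\sqrt{\gamma/K}.$$

The signal is thus spread over $K$ *quiet* patches, whose total strength is $\gamma\in(0,1]$. The single *loud* patch $x_0$ is pure noise. We split $f=f_{\rm quiet}+f_{\rm loud}$ accordingly.

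**Training.** Let $\hat{\mathbb E}$ be the average over $N$ independent samples, and let $r=y-f$. Gradient flow on $\frac12\hat{\mathbb E}r^2$ is

$$\dot w_i=a_ig_i,\qquad \dot a_i=w_i^\top g_i,\qquad g_i=\hat{\mathbb E}[\,r\,\sigma_i'\,x_k\,]\qquad(i\in I_k).\tag{1}$$

Here $\sigma_i'$ is the slope of $\sigma$ at $w_i^\top x_k$, and may take any value in $[\rho,1]$ at the kink. Our results hold for every absolutely continuous solution of (1). The test error is $\mathcal E(t)=\mathbb E\,(y-f(x;\theta(t)))^2$.

**Notation.** For functions, $\|g\|_N^2=\hat{\mathbb E}g^2$ and $\|g\|_{L^2}^2=\mathbb Eg^2$. Positive constants $c,C$ depend only on $\rho$ and may change from line to line. Except in Proposition 1, we assume throughout that

$$d\ge C,\qquad K\le e^d,\qquad d^2\le N\le K^{c_0},\tag{2}$$

where $c_0=c_0(\rho)\le 1/100$ is sufficiently small.

## 3 Background: Shape Is Redundant in Wide Linear Networks

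In Theorem 1 of Azulay et al. (2021), the initialization enters only through $A^2+B^2$. This is a general feature of two-layer linear networks with isotropic weights.

**Proposition 1.** *Let $\sigma$ be the identity, let patch $k$ have dimension $d_k$, and let the data be arbitrary. Suppose that $\sum_{i\in I_k}w_i(0)w_i(0)^\top=(mB^2/d_k)I$ for each $k$. Then the trajectory of the predictor depends on $(A,B)$ only through the numbers $A^2+B^2/d_k$. If the patches have equal size, every trajectory is also that of a balanced initialization.*

Appendix A has the proof. The hypothesis holds exactly when $d_k=1$, and asymptotically as $m\to\infty$.

To describe nonlinear networks we need two numbers. With $S=\max(A,B)$, define

$$\text{the gain}\quad\mu=mS^2,\qquad\qquad\text{the inertia}\quad b=mK\kappa\,BS.$$

The gain acts as the initial learning rate of a patch. The inertia compares $B$ with the displacement $1/(mK\kappa S)$ that the quiet weights need in order to produce an output of order one. The two are related by

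$$b=\frac{\gamma\mu}{\kappa}\cdot\frac BS=\frac{\sqrt{\gamma K}}{\max(1,R)}\,\mu.\tag{3}$$

Scale moves gain and inertia together. Only shape changes their ratio.

## 4 A Speed Limit in Warped Time

We do not attempt to warp each neuron into a mirror flow. We use one clock for the whole network,

$$T(t)=\int_0^t\|r(t')\|_N\,dt',$$

and settle for inequalities. Put $S_i=\max(|a_i|,\|w_i\|)$ and $M=\sum_{i\in I_0}a_i^2$. Let $\lambda_i=2\kappa$ for quiet neurons and $\lambda_i=2/\sqrt N$ for loud ones.

Let $X_0$ and $Z$ be the matrices whose columns are the samples of $x_0$ and $z$. Let $\Omega$ be the event that $X_0$ has all its singular values in $[\frac12,2]$, that $\|Z\|\le2\sqrt N$, and that $\frac12\le\|y\|_N\le2$.

**Lemma 1.** *The event $\Omega$ has probability at least $1-C/N$. On $\Omega$, for almost every $t$:*

*(a) $a_i^2-\|w_i\|^2=A^2-B^2$, and $|\dot a_i|,\|\dot w_i\|\le\lambda_iS_i\dot T$. Hence $S_i\le Se^{\lambda_iT}$.*

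*(b) The function $a_i\sigma(w_i^\top x_k)$ moves with speed at most $2\lambda_i^2S_i^2\dot T$, in both $\|\cdot\|_N$ and $\|\cdot\|_{L^2}$.*

*(c) $-\frac{d}{dt}\frac12\|r\|_N^2=\|\dot\theta\|^2\ge\frac{\rho^2M}{4N}\|r\|_N^2$. Hence, for $t<t'$,*

$$\int_t^{t'}M\,dT\le\frac{4N}{\rho^2}\big(\|r(t)\|_N-\|r(t')\|_N\big)\le\frac{8N}{\rho^2}.\tag{4}$$

Appendix B has the proof. The conservation law in (a) is from Du et al. (2018).

Inequality (4) says that the loud patch stops the clock by memorizing the labels. Before then, a balanced quiet neuron turns at rate at most $2\kappa$ per unit of $T$, *whatever its size*. A neuron with $|a_i|\gg\|w_i\|$ is not subject to this limit, a point emphasized by Kunin et al. (2024).

## 5 The Kernel and Rich Regimes

**Previous Results:** Random-feature and tangent-kernel models need many samples or many features to learn a single neuron accurately (Yehudai and Shamir, 2019; Ghorbani et al., 2021). Those results concern linearized networks, and we borrow their use of high-degree components. The suppression of slowly learned features by quickly learned ones is known as gradient starvation (Pezeshki et al., 2021).

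**Our Results:** We bound the test error of the actual network from below, at all times. The events in the next two theorems depend only on the sample and the initial directions. The scale, shape and stopping time may therefore be chosen after seeing the data.

**Theorem 1 (high inertia).** *Let $\ell\ge2$ be an integer. With probability at least $1-C/N-N^2(C\ell/d)^{(\ell-1)/2}$, every scale and shape with $b\ge N^4$ gives*

$$\inf_{t\ge0}\mathcal E(t)\ge c\,\ell^{-3/2}.$$

Appendix C has the proof. The quiet neurons barely turn, and the network misses the Hermite components of the target of degree $\ell$ and above.

**Theorem 2 (low gain).** *With probability at least $1-C/N$, every scale and shape with $\mu\le N^{-4}$ gives*

$$\sup_{t\ge0}\|f_{\rm quiet}\|_{L^2}\le C/N\qquad\text{and}\qquad\inf_{t\ge0}\mathcal E(t)\ge\tfrac15.$$

Appendix D has the proof. Here the patches compete by exponential growth. The loud patch grows fastest, and it fits the sample while the quiet patches are still negligible.

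## 6 The Aligned Regime

With high gain and low inertia, the quiet neurons turn toward the signal while the output weights stay almost constant. No patch outgrows the others, so the quiet patches act with their combined strength $\gamma$. This exceeds the strength $1/N$ with which the loud patch memorizes.

**Theorem 3.** *Suppose that $\mu\ge1/\gamma$ and*

$$\delta:=b+\frac1{\gamma N}+\gamma d^2\log^3N\le c.$$

*With probability at least $1-C\delta^c$, gradient flow converges to a network with zero training error, and there is a time $t_1$ such that*

$$\sup_{t\ge t_1}\mathcal E(t)\le C\delta^c.$$

*At time $t_1$, each weight $w_i$ in each quiet patch $k$ is within angle $C\delta^c$ of $\pm U_kv$.*

Appendix E has the proof. Its first step is an alignment phase of the kind identified by Maennel et al. (2018). For other analyses of overparameterized networks learning one neuron, see Xu and Du (2023).

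This regime is a nonlinear relative of the Anti-NTK regime of Azulay et al. (2021). In both, the weights move far from their initial values without producing sparsity. In their linear networks the outcome is a kernel predictor. Here the movement sets the activation patterns, and the network learns a target that its kernel regime misses.

## 7 Scale Cannot Replace Shape

By (3), Theorems 1 and 2 cover every scale unless $R$ is at least about $\sqrt K$. This gives our main result.

**Theorem 4.** *Fix $\eta\in(0,\frac12]$ and $q>0$. There is $p=p(q,\rho)$ such that the following holds for all large $d$. Let $\gamma=d^{-p}$, let $K\le e^d$ satisfy $K^{c_0\eta}\ge d^{2p}$, and let $m$ be any even width.*

1. *Let $d^2\le N\le K^{c_0\eta}$. With probability at least $1-C/N$, simultaneously for all shapes $R\le K^{1/2-\eta}$, all scales $\alpha>0$ and all times $t$,*
$$\mathcal E(t)\ge c\,(\log N)^{-3/2}.$$
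*If $N\le d^j$ for a fixed integer $j$, the right side can be replaced by a positive constant depending only on $j$ and $\rho$.*

2. *Let $d^{2p}\le N\le K^{c_0\eta}$, $R\ge K^{1/2+\eta}$ and $\alpha=1/(\gamma mR)$. With probability at least $1-d^{-q}$, gradient flow converges to zero training error and*
$$\mathcal E(\infty)\le d^{-q}.$$

Appendix F has the proof. For example, take $K=\lfloor e^d\rfloor$, $\eta=\frac12$ and $q=2$. The network with $R=K$ reaches test error $d^{-2}$ from $\mathrm{poly}(d)$ samples. Now rebalance it, leaving the function of every neuron unchanged. Its error then stays above $cd^{-3/2}$ at every sample size from $d^2$ to $e^{cd}$, and no other balanced scale does better.

The theorems also determine the phase diagram, apart from its boundary lines. Take $K=\lfloor e^d\rfloor$ and $N=d^{2p}$, and write $m\alpha=K^{-\xi}$ and $R=K^\nu$ for fixed real $\xi,\nu$. As $d\to\infty$:

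| Initialization | Regime | Test error |
|---|---|---|
| $\nu\ge0$ and $\xi<\frac12$ | kernel (Theorem 1) | bounded away from $0$ |
| $\nu\ge0$ and $\xi>\nu$ | rich (Theorem 2) | at least $\frac15$ |
| $\nu<0$ | kernel or rich | bounded away from $0$ |
| $\frac12<\xi<\nu$ | aligned (Theorem 3) | tends to $0$ |

Learning occurs in the wedge $\frac12<\xi<\nu$, which does not meet the balanced line $\nu=0$.

## 8 Conclusion

A small balanced initialization does two things at once. It lets neurons turn, and it makes them compete. Shape controls these effects separately, and we have shown that this can be worth an exponential factor in sample size. The preference for balance suggested by linear models therefore does not extend to nonlinear networks in general.

Our results concern one family of distributions, a locally connected architecture and a positive leak. They use a single scale and shape for all neurons, and they rely on the patches having unequal amplitudes. We have not proved a separation for fully connected networks, in which every neuron sees the loud input.

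## References

Azulay, S., Moroshko, E., Nacson, M. S., Woodworth, B., Srebro, N., Globerson, A., and Soudry, D. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*, 2021. arXiv:2102.09769.

Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.

Cho, Y. and Saul, L. Kernel methods for deep learning. *NeurIPS*, 2009.

Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Kunin, D., Raventós, A., Dominé, C., Chen, F., Klindt, D., Saxe, A., and Ganguli, S. Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. *NeurIPS*, 2024.

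Lebeurrier, A., Vayer, T., and Gribonval, R. Path-conditioned training: A principled way to rescale ReLU neural networks. arXiv:2602.19799, 2026.

Leroy, P., Nurisso, M., and Vaccarino, F. Rescaling shapes the geometry and dynamics of learning in ReLU networks. arXiv:2612.06200, 2026.

Luo, T., Xu, Z.-Q. J., Ma, Z., and Zhang, Y. Phase diagram for two-layer ReLU neural networks at infinite-width limit. *JMLR*, 2021.

Maennel, H., Bousquet, O., and Gelly, S. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

Pezeshki, M., Kaba, S.-O., Bengio, Y., Courville, A., Precup, D., and Lajoie, G. Gradient starvation: A learning proclivity in neural networks. *NeurIPS*, 2021.

Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

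Wang, T. Hidden gauge controls feature specialization in ReLU networks. arXiv:2608.06766, 2026.

Williams, F., Trager, M., Panozzo, D., Silva, C., Zorin, D., and Bruna, J. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019.

Woodworth, B., Gunasekar, S., Lee, J. D., Moroshko, E., Savarese, P., Golan, I., Soudry, D., and Srebro, N. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

Xu, W. and Du, S. S. Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*, 2023.

Yehudai, G. and Shamir, O. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

# Appendices

We write $\hat u=u/\|u\|$, $\zeta=v^\top z$ and $\beta_\pm=(1\pm\rho)/2$. Thus $\sigma(u)=\beta_+u+\beta_-|u|$ and $\beta_+^2-\beta_-^2=\rho$.

## A Proof of Proposition 1

Let $G_k=\sum_{i\in I_k}(w_i,a_i)(w_i,a_i)^\top$. Its off-diagonal block is the linear predictor of patch $k$. All neurons of the patch share the same vector $g=\hat{\mathbb E}[rx_k]$, so

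$$\dot G_k=J_kG_k+G_kJ_k,\qquad J_k=\begin{pmatrix}0&g\\ g^\top&0\end{pmatrix}.$$

This is a closed polynomial system, and $J_k$ depends only on the off-diagonal blocks.

The matrix $E=\mathrm{diag}(I,-1)$ anticommutes with $J_k$. Subtracting $(mB^2/d_k)E$ from each $G_k$ therefore gives another solution with the same predictor. This solution starts at $\mathrm{diag}\big(0,\,m(A^2+B^2/d_k)\big)$, and uniqueness of solutions gives the first claim. If all $d_k$ are equal, a balanced initialization can match any positive value of $A^2+B^2/d_k$. ∎

## B Proof of Lemma 1

The singular values of an $n\times n'$ standard Gaussian matrix, with $n\ge n'$, lie within $\sqrt{n'}+u$ of $\sqrt n$ with probability at least $1-2e^{-cu^2}$ (Vershynin, 2018). Also $\mathbb Ey^2=(1+\rho^2)/2$. Together with (2) and Chebyshev's inequality, these facts give the bound on $\mathbb P(\Omega)$.

On $\Omega$, the sample matrix of the patch of neuron $i$ has norm at most $\lambda_i\sqrt N$. Hence $\|g_i\|\le\lambda_i\|r\|_N$, and both norms of $w^\top x_k$ are at most $\lambda_i\|w\|$ for every $w$.

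Part (a) now follows from (1). For (b), the time derivative of $a_i\sigma(w_i^\top x_k)$ is bounded pointwise by $|\dot a_i||w_i^\top x_k|+|a_i||\dot w_i^\top x_k|$. Take norms and use (a).

For (c), the derivative of an absolutely continuous function vanishes almost everywhere on its zero set. The chain rule therefore holds almost everywhere, whatever slope is chosen at the kink. It gives $-\frac d{dt}\frac12\|r\|_N^2=\|\dot\theta\|^2$. For a loud neuron, $\sigma_i'\ge\rho$ and $s_{\min}(X_0)\ge\frac12$ imply $\|g_i\|\ge\rho\|r\|_N/(2\sqrt N)$. Summing $\|\dot w_i\|^2=a_i^2\|g_i\|^2$ over $I_0$ proves the inequality.

Dividing by $\|r\|_N$ and integrating gives (4). If $r$ ever vanishes on the sample, the flow is constant from then on. ∎

## C Proof of Theorem 1

Work on $\Omega$. For a quiet neuron $i\in I_k$, put $u_i=U_k^\top w_i$, so that its output is $\kappa a_i\sigma(u_i^\top z)$.

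**Step 1: the quiet weights barely move.** We show that, for all $t$,

$$\gamma\mu T\le8N^2,\qquad \max_{i\text{ quiet}}\frac{\|u_i(t)-u_i(0)\|}{B}\le\frac{32}{N^2}.\tag{5}$$

The first bound implies the second. Indeed, (3) gives $\kappa TS/B=\gamma\mu T/b\le8/N^2$, and Lemma 1(a) bounds the displacement by $S(e^{2\kappa T}-1)\le4\kappa TS$.

If $R\ge2$, then $a_i^2\ge A^2-B^2$ gives $M\ge\mu/2$. The first bound then follows from (4).

Suppose instead that $R<2$, so $mB^2\ge\mu/4$. Let $\Psi(t)$ be the $N\times mK$ matrix with entries $\sigma(u_i^\top z_n)/(B\sqrt{mK})$. Given the data, $\Psi(0)\Psi(0)^\top$ is an average of $mK/2$ independent matrices. By Lemma 2, their mean is

$$\Sigma_{nn'}=\frac{\|z_n\|\|z_{n'}\|}{d}\sum_{j\ge0}\sigma_j^2\,(\hat z_n^\top\hat z_{n'})^j.$$

Since $N\le e^{d/100}$, with probability $1-C/N$ we have $d/2\le\|z_n\|^2\le2d$ and $|\hat z_n^\top\hat z_{n'}|\le\frac12$ for all $n\ne n'$. Each term of the series is positive semidefinite. Keep only $j=2\lceil\log_2N\rceil$ and apply Gershgorin's theorem to obtain $\Sigma\succeq c(\log N)^{-5/2}I$.

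The entries being averaged have bounded variance, so $\mathbb E\|\Psi(0)\Psi(0)^\top-\Sigma\|_F\le CN/\sqrt K$. Hence $s_{\min}(\Psi(0))\ge2/\sqrt N$ with probability $1-C/N$.

As long as the relative displacement in (5) is at most $1/(2N)$, we have $\|\Psi(t)-\Psi(0)\|_F\le1/\sqrt N$. It follows that

$$\|\dot\theta\|^2\ge\sum_{i\text{ quiet}}\dot a_i^2=\frac{\gamma mB^2}{N^2}\|\Psi^\top r\|^2\ge\frac{\gamma\mu}{4N^2}\|r\|_N^2.$$

Integrating as in (4) gives $\gamma\mu T\le8N^2$. The relative displacement is then at most $32/N^2<1/(2N)$. By continuity, (5) holds for all time.

**Step 2: the high-degree part is not learned.** Take $h$, $\psi$ and $e_\ell$ from Lemma 2. Then $\mathbb E[yh]=\mathbb Eh^2=e_\ell$, so

$$\mathcal E\ge2\,\mathbb E[(y-f)h]-\mathbb Eh^2=e_\ell-2\,\mathbb E[fh].$$

The function $h$ has mean zero and is independent of $f_{\rm loud}$. Writing $\omega_i=\hat u_i^\top v$, we get

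$$\mathbb E[fh]=\kappa\sum_{i\text{ quiet}}a_i\|u_i\|\psi(\omega_i),$$

which vanishes at $t=0$.

The gradient of $u\mapsto\|u\|\psi(\hat u^\top v)$ has norm at most $|\psi|+|\psi'|$. By Lemmas 1(a) and 2, each summand therefore has derivative at most $6\kappa S_i^2|\omega_i|^{\ell-1}\dot T$ in absolute value. By (5), $S_i^2\le2S^2$ and $|\omega_i(t)|\le|\omega_i(0)|+1/N$. Thus

$$\sup_t|\mathbb E[fh]|\le96N^2\cdot\frac1{mK}\sum_{i\text{ quiet}}\Big(|\omega_i(0)|+\frac1N\Big)^{\ell-1}.$$

The right side does not depend on $(A,B)$. Each $\omega_i(0)$ is a coordinate of a uniform unit vector, so the right side has expectation at most $N^2(C\ell/d)^{(\ell-1)/2}$.

Since $e_\ell\ge c\ell^{-3/2}$, Markov's inequality bounds it by $e_\ell/4$ with the stated probability, after enlarging $C$. On this event, $\mathcal E\ge e_\ell/2$ at all times. ∎

## D Proof of Theorem 2

Work on $\Omega$. For a loud neuron, let $G_i=\hat{\mathbb E}[y\,\sigma(w_i^\top x_0)]$.

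Given $w_i(0)$, the variable $w_i(0)^\top x_0$ is $\mathcal N(0,B^2/K)$ and independent of $y$. So $G_i(0)$ has mean $2c_1B/\sqrt K$, where $c_1=(1-\rho)^2/(4\pi)$. Call the neuron *good* if

$$a_i(0)=A,\qquad G_i(0)\ge c_1B/\sqrt K,\qquad\|w_i(0)^\top x_0\|_N\le2B/\sqrt K.$$

By Chebyshev's and Markov's inequalities, at least $m/4$ neurons are good with probability $1-C/N$. This event does not depend on $(A,B)$.

Set $c_2=\min(c_1/2,\rho^2/256)$ and $c_3=\rho^2c_2/512$.

**Step 1: the loud patch grows.** Let $t_a$ be the first time at which $\|f\|_N=c_2/2$. Consider a good neuron at times $t<t_a$, for as long as $a_i>0$.

The vector $\bar g=\hat{\mathbb E}[y\sigma_i'x_0]$ satisfies $\|\bar g\|\ge\rho/(4\sqrt N)$ and $\|g_i-\bar g\|\le c_2/\sqrt N\le\|\bar g\|/2$. Therefore

$$\dot G_i=a_i\,\bar g^\top g_i\ge\frac{\rho^2a_i}{32N},\qquad\frac d{dt}\|w_i^\top x_0\|_N\le\frac{8a_i}N.$$

The inequality $G_i\ge c_2\|w_i^\top x_0\|_N$ holds initially and is thus preserved. Consequently

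$$\dot a_i\ge G_i-\|f\|_N\|w_i^\top x_0\|_N\ge G_i/2.$$

In particular, $a_i$ stays positive.

Each of $a_i$ and $\sqrt NG_i$ has derivative at least $c/\sqrt N$ times the other. At time $\sqrt N$, both are therefore at least $c(A+\sqrt NG_i(0))\ge cS/\sqrt K$. After that, their minimum grows exponentially. Hence

$$M(t)\ge\frac{c\mu}K\,e^{ct/\sqrt N}\qquad(\sqrt N\le t\le t_a).$$

Before $t_a$ we have $\frac14\le\dot T\le2$. So (4) shows that $t_a$ is finite and that $T(t_a)\le C\sqrt N\log(K/\mu)$.

**Step 2: the clock stops.** Let $t_b$ be the first time at which $\|f_{\rm quiet}\|_N=c_3$, with $t_b=\infty$ if there is none. We claim that

$$T(t)\le T_*:=C\sqrt N\log(K/\mu)\qquad(t\le t_b).\tag{6}$$

If $t_b\le t_a$, this is Step 1. Otherwise $\|f_{\rm loud}(t_a)\|_N\ge c_2/4$. Since $\sum_{i\in I_0}S_i^2\le M+\mu$, Lemma 1(b) gives

$$\frac{c_2}4\le\frac8N\int_0^{t_a}(M+\mu)\,dT.$$

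The contribution of $\mu$ is at most $c_2/8$, because $\mu\le N^{-4}$ and $\log K\le d$. By (4), it follows that $\|y\|_N-\|r(t_a)\|_N\ge2c_3$.

The residual norm is nonincreasing, so $\|f\|_N\ge2c_3$ at all later times. For $t_a\le t\le t_b$ this implies

$$c_3\le\|f_{\rm loud}\|_N\le\frac{2(M+\mu)}{\sqrt N},$$

and so $M\ge c\sqrt N$. By (4), $T$ increases by at most $C\sqrt N$ on this interval. This proves (6).

**Step 3: the quiet patches stay negligible.** Since $\kappa\le K^{-1/2}$, assumption (2) gives $4\kappa T_*\le1+\frac14\log(1/\mu)$. By Lemma 1(a,b), up to time $t_b$ both norms of $f_{\rm quiet}$ are at most

$$8\gamma\mu T_*e^{4\kappa T_*}\le C\sqrt N\,\mu^{3/4}\log(K/\mu)\le Cd\sqrt{N\mu}\le C/N.$$

This is less than $c_3$, so $t_b=\infty$.

Finally, $f_{\rm loud}$ is independent of $y$ on a test point, and $\mathrm{Var}(y)\ge\beta_+^2\ge\frac14$. Hence $\mathcal E\ge(\frac12-C/N)^2\ge\frac15$. ∎

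## E Proof of Theorem 3

The arithmetic-geometric mean inequality gives $d/\sqrt N\le\delta$, so also $\kappa\le N^{-1/2}\le\delta$. We work on $\Omega$ and on the events of Lemmas 3 and 4. Together they have probability at least $1-C\sqrt\delta$.

By (3), $B/S\le\kappa b$. Hence $S=A$, $S_i=|a_i|$, and $M\ge\mu/2$ at all times.

**Step 1: normalization.** Let $\varepsilon_i$ be the sign of $a_i(0)$. For quiet neurons, put

$$\tau=\gamma\mu t,\qquad\bar a_i=\varepsilon_ia_i/A,\qquad u_i=\varepsilon_i\,mK\kappa A\,U_k^\top w_i.$$

Then $\|u_i(0)\|=b$, and

$$f_{\rm quiet}=\frac1{mK}\sum_i\varepsilon_i\bar a_i\,\sigma(\varepsilon_iu_i^\top z),\qquad\frac{du_i}{d\tau}=\bar a_i\,\hat{\mathbb E}[r\sigma_i'z].$$

We have $T\le2\tau/(\gamma\mu)\le2\tau$. For $\tau\le\log(1/\delta)$, Lemma 1(a,b) therefore gives

$$|\bar a_i-1|+\|f_{\rm loud}\|_N+\|f_{\rm loud}\|_{L^2}\le C\delta\tau\le C\sqrt\delta.\tag{7}$$

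Steps 2–4 concern this range of $\tau$. In it, $\frac12\le\bar a_i\le2$, so $\|du_i/d\tau\|\le8$ and $\|u_i\|\le b+8\tau$.

**Step 2: a reference trajectory.** Let $P=e^{-\beta_+^2\tau}$ and $Q=e^{-\beta_-^2\tau}$, so that $P\le Q$. Define

$$u_i^*=\big[(1-P)+\varepsilon_i(1-Q)\big]\,v.$$

The coefficient of $v$ lies between $Q-P=Q(1-e^{-\rho\tau})$ and $2$. With weights $u_i^*$, with $\bar a_i=1$ and with no loud patch, the residual would be

$$r^*=\beta_+P\zeta+\beta_-Q|\zeta|.$$

For $u\ne0$ at angle $\vartheta$ from $v$, we have $\mathbb E\big[|\zeta|\,|u^\top z|\big]=\frac2\pi\|u\|\big(\sin\vartheta+(\frac\pi2-\vartheta)\cos\vartheta\big)$ (Cho and Saul, 2009). Differentiating in $u$ gives

$$\Gamma(u):=\mathbb E\big[|\zeta|\,\mathrm{sgn}(u^\top z)\,z\big]=\Big(1-\frac{2\vartheta}\pi\Big)v+\frac2\pi\sin\vartheta\;\hat u.$$

In particular, $\|\Gamma(u)-v\|\le2\vartheta$. By the symmetry $z\mapsto-z$,

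$$\mathbb E\big[r^*\sigma'(\varepsilon_iu^\top z)\,z\big]=\beta_+^2Pv+\varepsilon_i\beta_-^2Q\,\Gamma(u).$$

Let $D(\tau)=\max_i\sup_{\tau'\le\tau}\|u_i(\tau')-u_i^*(\tau')\|$. By (7), $\|r-r^*\|_N\le C(D+\sqrt\delta)$. Lemma 3 now shows that, whenever $u_i\ne0$,

$$\frac{du_i}{d\tau}=\beta_+^2Pv+\varepsilon_i\beta_-^2Q\,\Gamma(u_i)+e_i,\qquad\|e_i\|\le\bar e(\tau):=C\big(D(\tau)+\sqrt\delta\big).\tag{8}$$

The reference $u_i^*$ solves (8) with $\Gamma$ replaced by $v$ and with $e_i=0$. Let $\vartheta_i$ be the angle between $u_i$ and $v$. Subtracting the two equations gives

$$\Big\|\frac d{d\tau}(u_i-u_i^*)\Big\|\le2Q\vartheta_i+\bar e.\tag{9}$$

**Step 3: early alignment.** We have $\|f\|_N\le C(b+\tau+\sqrt\delta)$. So we can fix a constant $\tau_0>0$ such that, for small $\delta$ and all $\tau\le\tau_0$,

$$\|f\|_N\le\rho/16,\qquad\beta_+^2P-\beta_-^2Q\ge\rho/2.$$

Since $y\zeta\ge y^2$, any choice of slopes gives

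$$\frac d{d\tau}v^\top u_i\ge\bar a_i\big(\rho\|y\|_N^2-2\|f\|_N\big)\ge\rho/16.$$

Hence $u_i\neq 0$ and $\vartheta_i<\pi/2$ for $16b/\rho<\tau\le\tau_0$.

On this interval, take the component of (8) orthogonal to $u_i$ and use $\sin\vartheta_i\ge2\vartheta_i/\pi$. Wherever $\vartheta_i>0$,

$$\frac{d\vartheta_i}{d\tau}\le\frac{-\big[\beta_+^2P+\varepsilon_i\beta_-^2Q(1-2\vartheta_i/\pi)\big]\sin\vartheta_i+\bar e}{\|u_i\|}\le\frac{-\rho\vartheta_i/\pi+\bar e}{\|u_i\|}.$$

Whenever $\vartheta_i>2\pi\bar e/\rho$, the right side is at most $-\rho\vartheta_i/(2\pi(b+8\tau))$. The function $\bar e$ is nondecreasing. Integrating, with $c_4=\rho/(16\pi)$, we obtain

$$\vartheta_i(\tau)\le C\bar e(\tau)+C(b/\tau)^{c_4}.$$

For $\tau\le16b/\rho$ we simply have $D\le Cb$. Substituting into (9) and applying Grönwall's inequality yields $D(\tau_0)\le C\delta^{c_4}$.

**Step 4: fitting the target.** For $\tau\ge\tau_0$ we have $\|u_i^*\|\ge cQ$. As long as no $u_i$ vanishes,

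$$\vartheta_i\le\pi\frac{\|u_i-u_i^*\|}{\|u_i^*\|}\le\frac{CD}Q.$$

The factor $Q$ cancels in (9), and Grönwall's inequality gives $D(\tau)\le C\delta^{c_4}e^{C\tau}$.

Choose $\tau_1=c_5\log(1/\delta)$, with $c_5$ so small that this bound implies $D/Q\le C\delta^{c_4/2}$ up to $\tau_1$. For small $\delta$, this rules out the vanishing of any $u_i$ on $[\tau_0,\tau_1]$. At time $t_1=\tau_1/(\gamma\mu)$ we therefore have

$$\vartheta_i\le C\delta^c,\qquad\|u_i\|\le3,\qquad\|r\|_N\le C(Q+D+\sqrt\delta)\le C\delta^c.$$

This proves the claim about angles.

**Step 5: all later times.** By Lemma 1(b) and (4), $f_{\rm loud}$ moves by at most $C\|r(t_1)\|_N$ after $t_1$, in both norms. Together with (7), this gives

$$\|f_{\rm loud}\|_{L^2}+\|y-f_{\rm quiet}\|_N\le C\delta^c\qquad(t\ge t_1).\tag{10}$$

Since $M\ge\mu/2$, Lemma 1(c) shows that $\|r\|_N\to0$. It also gives the usual Łojasiewicz bound

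$$\|\dot\theta\|\le C\sqrt{N/\mu}\,\Big(-\frac d{dt}\|r\|_N\Big).$$

So $\theta$ converges, and its path has length at most $\Delta:=C\sqrt{N/\mu}$. Note that $\Delta\le C\sqrt{K\mu}$, because $\mu\ge1$.

At time $t_1$, the quiet output weights have Euclidean norm at most $2\sqrt{K\mu}$, and the quiet input weights have norm at most $3/\sqrt{\gamma\mu}$. By Cauchy–Schwarz, at all later times

$$\kappa\sum_{i\text{ quiet}}|a_i|\|w_i\|\le\kappa\big(2\sqrt{K\mu}+\Delta\big)\Big(\frac3{\sqrt{\gamma\mu}}+\Delta\Big)\le C\sqrt{\gamma N}.$$

Thus $y-f_{\rm quiet}$ belongs to $C\sqrt{\gamma N}\,\mathcal G$, where $\mathcal G$ is the class in Lemma 4. That lemma and (10) give

$$\|y-f_{\rm quiet}\|_{L^2}^2\le C\delta^c+C\gamma d\log^3N\le C\delta^c.$$

Adding the bound on $f_{\rm loud}$ from (10) completes the proof. ∎

## F Proof of Theorem 4

**Part 1.** If $\mu\le N^{-4}$, apply Theorem 2. Otherwise, since $K^{\eta/2}$ exceeds both $N^8$ and $d^{p/2}$, equation (3) gives

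$$b\ge d^{-p/2}K^\eta N^{-4}\ge N^4.$$

Apply Theorem 1 with $\ell=\lceil6\log N\rceil+1$. We have $\log N\le c_0d$, so $C\ell/d\le1/e$ when $c_0$ is small. The failure probability is then at most $C/N$. If $N\le d^j$, use $\ell=6j+2$ instead.

**Part 2.** Here $\mu=m\alpha R=1/\gamma$, and (3) gives $b\le d^{p/2}K^{-\eta}\le d^{-p}$. Since $\log N\le d$, we obtain $\delta\le3d^{5-p}$. Theorem 3 gives the claim once $p$ is large enough in terms of $q$ and $\rho$. ∎

## G Auxiliary Lemmas

**Lemma 2.** *Expand $\sigma=\sum_j\sigma_jh_j$ in orthonormal Hermite polynomials. For unit vectors $u,u'$,*

$$\mathbb E[\sigma(u^\top z)\sigma(u'^\top z)]=\sum_j\sigma_j^2(u^\top u')^j,$$

*and $\sigma_j^2\ge cj^{-5/2}$ for even $j\ge2$. For $\ell\ge2$, define*

$$h=\sum_{j\ge\ell}\sigma_jh_j(\zeta),\qquad\psi(\omega)=\sum_{j\ge\ell}\sigma_j^2\omega^j,\qquad e_\ell=\psi(1).$$

*Then $e_\ell\ge c\ell^{-3/2}$ and $\mathbb E[\sigma(u^\top z)h]=\|u\|\psi(\hat u^\top v)$ for all $u\ne0$. On $[-1,1]$, we have $|\psi(\omega)|\le|\omega|^\ell$ and $|\psi'(\omega)|\le|\omega|^{\ell-1}$.*

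*Proof.* Both identities follow from $\mathbb E[h_j(u^\top z)h_{j'}(u'^\top z)]=\mathbf 1_{j=j'}(u^\top u')^j$ for unit vectors. For even $j\ge2$, integration by parts gives

$$\sigma_j^2=\frac{2\beta_-^2}{\pi}\cdot\frac{((j-3)!!)^2}{j!},$$

which is of order $j^{-5/2}$ by Stirling's formula. Summing gives the bound on $e_\ell$. The last two bounds follow from $\sum_j\sigma_j^2=\mathbb E\sigma(\zeta)^2\le1$ and $\sum_jj\sigma_j^2=\mathbb E\sigma'(\zeta)^2\le1$. ∎

**Lemma 3.** *Let $\chi=(d/\sqrt N)^{1/2}$. With probability at least $1-C\chi$, for $\phi\in\{\zeta,|\zeta|\}$, all $u\ne0$ and all choices of slopes at the kink,*

$$\big\|\hat{\mathbb E}[\phi\,\sigma'(u^\top z)z]-\mathbb E[\phi\,\sigma'(u^\top z)z]\big\|\le C\chi.$$

*Proof.* First fix the slope $\rho$ at the kink. Consider the functions $\phi\,\sigma'(u^\top z)\,u'^\top z$, indexed by unit vectors $u,u'$. Their subgraphs are fixed Boolean combinations of three classes of VC dimension $O(d)$. They therefore form a VC-subgraph class of index $V\le Cd$. The envelope $F=|\zeta|\|z\|$ has $\|F\|_{L^2}\le C\sqrt d$.

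For such a class, the expected supremum of $|\hat{\mathbb E}-\mathbb E|$ is at most $C\|F\|_{L^2}\sqrt{V/N}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Here this is at most $C\chi^2$. Markov's inequality gives the claim for this choice of slope.

Almost surely, no hyperplane through the origin contains $d$ sample points. With probability $1-C/N$, we also have $\max_n\zeta_n^2\le C\log N$ and $\|Z\|\le2\sqrt N$. Changing the slopes at the kink then changes the empirical mean by at most $C\sqrt{d\log N/N}\le C\chi$. ∎

**Lemma 4.** *Let $\mathcal G$ be the convex hull of the functions $\pm\sigma(u^\top z)$ with $\|u\|=1$. With probability at least $1-1/N$, every $g\in\mathcal G$ satisfies*

$$\|g\|_{L^2}^2\le C\|g\|_N^2+\frac{Cd\log^3N}N.$$

*Proof.* We use Theorem 1 of Srebro et al. (2010). Consider a nonnegative $H$-smooth loss bounded by $b_0$, and a class with worst-case Rademacher complexity $\mathfrak R_N$. That theorem implies that, with probability at least $1-1/N$, the population and empirical losses satisfy

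$$L\le2\hat L+C\big(H\,\mathfrak R_N^2\log^3N+b_0\log N/N\big)$$

uniformly over the class.

Apply this to the loss $g(z')^2$, where $z'=z\,\mathbf 1\{\|z\|\le3\sqrt d\}$. Then $H=2$ and $b_0=9d$. The contraction inequality gives $\mathfrak R_N\le C\sqrt{d/N}$. Since $g(0)=0$, we have $\hat L\le\|g\|_N^2$.

Finally, $g$ is positively homogeneous, $\|z\|$ is independent of $\hat z$, and

$$\mathbb E\big[\|z\|^2\mathbf 1\{\|z\|>3\sqrt d\}\big]\le\frac{\mathbb E\|z\|^4}{9d}\le\frac d3.$$

Hence $L\ge\frac23\|g\|_{L^2}^2$, which proves the lemma. ∎
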